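# On Estimating a Non-stationary Spatial Covariance Matrix by Group LASSO: A Disproof and a Corrected Consistency Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Nandy, Lim and Maiti estimate a low rank spatial covariance matrix from one realization of a Gaussian field by penalizing the rows of a Cholesky factor. Their main theorem asserts that the estimator is consistent. **That theorem is false, so no proof of it at full strength can be given.** Under its own hypotheses, the event claimed to have probability tending to one has probability tending to zero. With $n$ locations and true rank $r$, the estimator selects almost every row when the penalty level is much smaller than $\sqrt{nr}$, and no row when it is much larger. Moreover, no estimator based on one realization has the asserted consistency. The full conclusion is then recovered, with a short proof, for the same penalized likelihood under changed hypotheses. These include independent replicates of the field.

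**Keywords.** Fixed rank kriging; Cholesky decomposition; Group LASSO; Inconsistency; Stein's loss.

## 1 Introduction

Kriging at $n$ locations requires an $n\times n$ covariance matrix to be estimated and inverted. The fixed rank model of Cressie and Johannesson (2008) makes the inversion cheap by representing the field as white noise plus a few basis functions with random coefficients. Estimation remains difficult, because a spatial field is often observed only once.

This difficulty has been recognized for some time. Zhang (2004) proved that the Matérn parameters cannot all be estimated consistently on a fixed domain. Closest to the present subject, Braham *et al.* (2015, Section II-C) remarked informally that a general coefficient covariance in fixed rank kriging cannot be estimated from one draw of the coefficients. With independent replicates, group penalties in the sense of Yuan and Lin (2006) do work. Bigot *et al.* (2011) obtained oracle inequalities for a penalized least squares covariance estimator in a dictionary of basis functions. Ibrahim *et al.* (2011) selected random effects in mixed models by penalizing the rows of a Cholesky factor.

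The report of Nandy, Lim and Maiti, called NLM below, applies such a row penalty to a single realization. Its Theorem 1 claims consistency for the rows and the nugget, together with a bound on the number of selected rows. This note disproves that claim and establishes what can be said in its place. I know of no earlier correction.

The tools are standard. Lemma 1 is the penalized least squares identity of mixed models, which Wipf and Nagarajan (2008) also used to study a Gaussian marginal likelihood. Theorem 2 makes the remark of Braham *et al.* quantitative through Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Theorem 3 combines the LASSO basic inequality (Bühlmann and van de Geer, 2011, Chapter 6) with the loss function of James and Stein (1961). No result of NLM is used.

Section 2 describes the estimator and the claim. Section 3 states the results, and Section 4 locates the error in the original argument. Assumptions and proofs are in the appendices.

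## 2 The group LASSO estimator of a low rank covariance matrix

The notation is that of NLM, Section 3, without the tildes. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. For vectors, $\|\cdot\|$ is the Euclidean norm. If $\Psi$ has rows $\psi_j'$, put $\|\Psi\|_{2,1}=\sum_j\|\psi_j\|$.

Let $R$ be a known $n\times n$ basis matrix, and define
$$V(\Psi,s)=sI+R\Psi\Psi'R'.$$
One observes $X\sim N_n(0,\Xi)$, where $\Xi=V(\Phi,\sigma^2)$. The matrix $\Phi$ is lower triangular with rows $\varphi_j'$. Its nonzero rows are those indexed by $A_\star=\{1,\dots,r\}$, where $r=r_n$. Write $\Omega=\Phi\Phi'$ and $\Sigma=R\Omega R'$.

With $S=XX'$, criterion (8) of NLM is
$$Q(\Psi,s)=\operatorname{Tr}\{S\,V(\Psi,s)^{-1}\}+\log\det V(\Psi,s)+\tau_n\|\Psi\|_{2,1},\qquad \tau_n\ge0.\tag{1}$$
It is minimized over $s\in[a,b]$ and over lower triangular $\Psi$ with entries in $[-K,K]$ and nonnegative diagonal. The constants are fixed, $0<a<\sigma^2<b$, and the search space contains $\Phi$. Remark 2 explains these conventions.

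Let $(\hat\Phi,\hat\sigma^2)$ be any measurable choice of minimizer, and put
$$\hat\Xi=V(\hat\Phi,\hat\sigma^2),\qquad \hat A=\{j:\hat\varphi_j\ne0\},\qquad B_0=A_\star\cup\hat A.$$
For constants $\varrho,\varsigma>0$ and $M\ge1$, consider the event
$$E_n=\Big\{\|\hat\varphi_j-\varphi_j\|<\varrho\|\varphi_j\|\ \ \forall j\in B_0;\quad |\hat\sigma^2-\sigma^2|<\varsigma;\quad |B_0|<Mr\Big\}.\tag{2}$$

**Claim (NLM, Theorem 1).** *Under assumptions (A 1)–(A 3) of Appendix A, if $\tau_n<Cn^{(4+\alpha)\gamma/2}$ for a sufficiently large constant $C$, then $\mathbb P(E_n)\to1$.*

NLM describe $\varrho$ and $\varsigma$ as preassigned. Consistency requires the conclusion for all positive values, while the weakest reading requires it only for some values. Both readings fail.

## 3 Main Result

**Theorem 1 (Almost all rows or none).** *Assume (A 1)–(A 3).*

*(a) If $\tau_n/\sqrt{nr}\to0$, then*
$$\frac{|\hat A|}{n}\overset{p}{\longrightarrow}1,\qquad \hat\sigma^2\overset{p}{\longrightarrow}a,\qquad \frac1n\|\hat\Xi-\Xi\|_F^2\ge\frac{(\sigma^2-a)^2}{4}-o_p(1).$$
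*In particular, $\mathbb P(E_n)\to0$ for every choice of $\varrho,\varsigma,M$.*

*(b) If $\tau_n/\sqrt{nr}\to\infty$, then*
$$\mathbb P(\hat\Phi=0)\to1,\qquad \hat\sigma^2-\sigma^2=O_p(n^{-1/2}),\qquad \|\hat\Xi-\Xi\|_F^2=O_p(r^4).$$
*In this case $\mathbb P(E_n)\to1$ if and only if $\varrho>1$ and $M>1$.*

By (A 1),
$$\frac{(4+\alpha)\gamma}{2}<\frac{4+\alpha}{15+11\alpha}<\frac4{15}.$$
Thus **every penalty sequence allowed by the Claim falls under part (a)**. Part (a) also refutes Theorem 2 of NLM, which asserts $\|\hat\Xi-\Xi\|_F^2=O_p(n^{10/(15+11\alpha)})$. A larger penalty attains that rate by part (b), but only by estimating $\Sigma$ as zero.

The next theorem shows that a different estimator or penalty cannot give any tolerance $\varrho<1$.

**Theorem 2 (No consistent estimator from one realization).** *Fix $0<\varrho<1$ and put $c=(1+\varrho)/(1-\varrho)$. Let $\Phi^{(0)}$ satisfy (A 3), and obtain $\Phi^{(1)}$ by multiplying its first column by $c$. Let $\mathbb P_k$ be the law of $T$ independent draws from $N_n(0,V(\Phi^{(k)},\sigma^2))$. For every $n$, every $R$ and every estimator $\bar\varphi_1$ of the first row,*
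$$\min_{k=0,1}\mathbb P_k\Big(\|\bar\varphi_1-\varphi_1^{(k)}\|<\varrho\|\varphi_1^{(k)}\|\Big)\le\frac{c^T}{1+c^T}.$$
*For $T=1$ the bound is $(1+\varrho)/2$.*

Both matrices satisfy (A 3) with $c\phi_2$ in place of $\phi_2$. Consistency over the models allowed by (A 1)–(A 3) therefore requires the number of replicates to diverge. With enough replicates, criterion (1) does deliver the claimed conclusion.

**Theorem 3 (Consistency with replicates).** *Assume (A 1)–(A 4). Let $X_1,\dots,X_T$ be independent $N_n(0,\Xi)$ vectors, with $T=T_n$, and use $S=T^{-1}\sum_iX_iX_i'$ in (1). Suppose that*
$$r\tau_n\to0,\qquad r^{5/2}\sqrt{n/T}=o(\tau_n).\tag{3}$$
*Fix $0<h<\sqrt\omega$, with $\omega$ as in (A 4). Set to zero each row of $\hat\Phi$ whose entries are all smaller than $h$ in absolute value. The resulting estimator satisfies $\mathbb P(\hat A=A_\star)\to1$, and $\mathbb P(E_n)\to1$ for all $\varrho,\varsigma>0$ and $M>1$.*

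A sequence $\tau_n$ satisfying (3) exists whenever $T/(nr^7)\to\infty$. The rule for discarding rows is the one described informally in Section 2 of NLM. The value $M=1$ must be excluded because $|B_0|\ge r$.

### 3.1 Extension to a nonzero mean $Z\beta$

Theorem 3 of NLM repeats the Claim for one observation $X\sim N_n(Z\beta,\Xi)$. There $S$ is replaced by $(X-Z\beta)(X-Z\beta)'$, and the criterion is also minimized over $\beta$ in a set containing the true value. That version fails as well.

**Corollary.** *In this setting, under (A 1)–(A 3) and $\tau_n/\sqrt{nr}\to0$, one has $\hat\sigma^2\overset p\to a$. Hence $\mathbb P(E_n)\to0$ whenever $\varsigma<\sigma^2-a$.*

## 4 Discussion

The argument of NLM depends on their Lemma 7. Its proof invokes Bai and Yin (1993) to assert that $\lambda_{\min}(X_0X_0'/n)\to1$ for a single standard Gaussian vector $X_0\in\mathbb R^n$. But $X_0X_0'$ has rank one, so this eigenvalue is zero for all $n\ge2$. The quantity $\Lambda_n$ by which their inequality (41) divides is therefore zero. Theorem 1 shows that the gap cannot be filled.

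Theorem 1 concerns global minimizers with $n$ candidate basis functions, as does the Claim. It does not describe the output of a local algorithm or the critical range $\tau_n\asymp\sqrt{nr}$. Theorem 2 covers both, and its proof applies unchanged to any number of basis functions.

Theorem 3 is a replacement for the Claim under different hypotheses. It adds replicates, assumption (A 4), a new penalty range and thresholding. Theorem 2 shows that replication is necessary, but the size of $T$ required by (3) is not claimed to be optimal.

# Appendices

## A Assumptions

The first three assumptions are those of NLM. All constants are independent of $n$.

**(A 1)** The rank is $r=Dn^\gamma+O(1)\ge1$, where $D>0$, $\alpha>0$ and $\gamma<2/(15+11\alpha)$.

**(A 2)** The eigenvalues of $R'R$ lie in $[c_1r,c_2r]$, where $0<c_1\le c_2$.

**(A 3)** For $j\le r$ one has $0<\phi_1<\|\varphi_j\|<\phi_2$, and for $j>r$ one has $\varphi_j=0$.

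The fourth is used only in Theorem 3.

**(A 4)** The leading $r\times r$ block $\Phi_\star$ of $\Phi$ has positive diagonal, and $\lambda_{\min}(\Phi_\star\Phi_\star')\ge\omega>0$.

**Remark 1.** All four assumptions hold for $\alpha=1$, $r=\lceil n^{1/20}\rceil$, $R=\sqrt r\,I_n$ and $\Phi=\operatorname{diag}(I_r,0)$. Taking $\sigma^2=\tau_n=1$, $[a,b]=[1/2,2]$ and $K=2$ gives an explicit counterexample to the Claim.

**Remark 2.** NLM require a bounded search space without specifying its endpoints. A positive lower bound $a$ is needed for a minimizer to exist: for small fixed $t>0$, the right side of (5) below tends to $-\infty$ as $a\downarrow0$. The nonnegative diagonal removes the sign ambiguity in the columns of $\Psi$. Theorem 1 and its proof hold with or without that sign restriction.

**Remark 3.** NLM write the first clause of (2) as a ratio, whose denominator vanishes at a falsely selected row. The disproof does not depend on how this is interpreted. Theorem 1(a) contradicts the third clause, and Theorem 2 concerns only the row $j=1$.

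## B Proofs of theorems and lemmas

Put $H=(R'R)^{-1}$ and $\tau=\tau_n$. By (A 2), the eigenvalues of $H$ lie in $[1/(c_2r),1/(c_1r)]$, and each column $R_j$ of $R$ satisfies $\|R_j\|^2\le c_2r$. Assumptions (A 1)–(A 3) also give, for any number $T\ge1$ of replicates,
$$r=o(n^{1/4}),\qquad \operatorname{Tr}\Sigma\le c_2\phi_2^2r^2,\qquad \|\Xi\|_F=O(\sqrt n),\qquad \operatorname{Tr}(S-\Xi)=O_p(\sqrt{n/T}).\tag{4}$$
The third bound follows from $\|\Xi\|_F\le\sigma^2\sqrt n+\operatorname{Tr}\Sigma$, and the fourth from $\operatorname{Var}(\operatorname{Tr}S)=2\|\Xi\|_F^2/T$.

**Lemma 1.** *For any matrix $F$, vector $x$ and $s>0$,*
$$x'(sI+FF')^{-1}x=\min_w\big\{s^{-1}\|x-Fw\|^2+\|w\|^2\big\}.$$

*Proof.* Let $u=(sI+FF')^{-1}x$. At $w=F'u$ one has $x-Fw=su$, so the gradient of the convex function in braces vanishes. Its value there is $s\|u\|^2+\|F'u\|^2=x'u$. □

**Lemma 2 (Stein's loss).** *For a positive definite $m\times m$ matrix $G$, put $\ell(G)=\operatorname{Tr}G-\log\det G-m$.*

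*(i) If one of $\ell(G)$, $\|G-I\|_F^2$ and $\|G^{-1}-I\|_F^2$ tends to zero, then so do the other two, uniformly in $m$.*

*(ii) If $\Gamma$ is lower triangular with positive diagonal, then $\|\Gamma-I\|_F^2\le\ell(\Gamma\Gamma')$.*

*Proof.* The quantities in (i) are the sums of $g-1-\log g$, $(g-1)^2$ and $(1/g-1)^2$ over the eigenvalues $g$ of $G$. These nonnegative functions are bounded away from zero outside $[1/2,2]$, and they are within constant multiples of each other on that interval. This proves (i). For (ii),
$$\ell(\Gamma\Gamma')-\|\Gamma-I\|_F^2=2\sum_j(\Gamma_{jj}-1-\log\Gamma_{jj})\ge0.\qquad\square$$

**PROOF OF THEOREM 1(a).** The idea is that a single column proportional to $R^{-1}X$ fits the data at almost no cost.

The vector $Y=R^{-1}X$ is centered Gaussian with covariance $\Omega+\sigma^2H$. Hence
$$\frac{\sigma^2}{c_2r}\le\operatorname{Var}(Y_j)\le\phi_2^2\,\mathbf 1\{j\le r\}+\frac{\sigma^2}{c_1r}.$$
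First and fourth moments give $\|Y\|_1=O_p(n/\sqrt r)$ and $\|Y\|_\infty\le\|Y\|_4=O_p(n^{1/4})$.

Fix $t>0$. Let $\Psi_t$ have first column $\pm tY/\sqrt n$, with the sign making its first entry nonnegative, and let its other columns be zero. This matrix is lower triangular, and it lies in the search space with probability tending to one. Since $V(\Psi_t,a)=aI+t^2XX'/n$,
$$Q(\Psi_t,a)=\frac{\|X\|^2}{a+t^2\|X\|^2/n}+n\log a+\log\Big(1+\frac{t^2\|X\|^2}{na}\Big)+\frac{\tau t\|Y\|_1}{\sqrt n}.\tag{5}$$
The first term is at most $n/t^2$. The third is $O_p(1)$, and the fourth is $O_p(\tau\sqrt{n/r})=o_p(n)$. The minimum of $Q$ is therefore at most $n\log a+n/t^2+o_p(n)$. Because $t$ is arbitrary and the penalty is nonnegative,
$$X'\hat\Xi^{-1}X+\log\det(\hat\Xi/a)=o_p(n).\tag{6}$$
Both terms are nonnegative, since $\hat\Xi\succeq\hat\sigma^2I\succeq aI$. All three conclusions follow from (6).

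*The nugget.* One has $0\le n\log(\hat\sigma^2/a)\le\log\det(\hat\Xi/a)=o_p(n)$, so $\hat\sigma^2\overset p\to a$.

*The selected rows.* For every $w$, the vector $\hat\Phi w$ vanishes outside $\hat A$. Lemma 1 and (A 2) thus give
$$X'\hat\Xi^{-1}X\ge\frac1b\min_w\|R(Y-\hat\Phi w)\|^2\ge\frac{c_1}{b}\sum_{j\notin\hat A}rY_j^2,$$
so the last sum is $o_p(n)$. For any $\delta>0$,
$$n-|\hat A|\le\#\{j:rY_j^2\le\delta^2\}+\delta^{-2}\sum_{j\notin\hat A}rY_j^2.$$
The density of $\sqrt r\,Y_j$ is at most $\sqrt{c_2}/(2\sigma)$, so the first term on the right has expectation at most $n\delta\sqrt{c_2}/\sigma$. Apply Markov's inequality, let $n\to\infty$, and then let $\delta\downarrow0$. This gives $n-|\hat A|=o_p(n)$. Since $|B_0|\ge|\hat A|$ and $Mr=o(n)$, it follows that $\mathbb P(E_n)\to0$.

*The covariance matrix.* By (6), only $o_p(n)$ eigenvalues of $\hat\Xi$ exceed $(a+\sigma^2)/2$. A unit eigenvector $v$ for any other eigenvalue satisfies $v'(\Xi-\hat\Xi)v\ge(\sigma^2-a)/2$, because $\Xi\succeq\sigma^2I$. Summing the squares of these diagonal entries in an orthonormal eigenbasis gives the Frobenius bound. □

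**PROOF OF THEOREM 1(b).** Write $X=\pi+\epsilon$, with $\pi\sim N(0,\Sigma)$ and $\epsilon\sim N(0,\sigma^2I)$. Each coordinate of $R'\epsilon$ has variance at most $\sigma^2c_2r$. By (4),
$$q:=a^{-1}\|R'X\|_4\le a^{-1}\big(\|R'\epsilon\|_4+\sqrt{c_2r}\,\|\pi\|\big)=O_p(n^{1/4}r^{1/2}+r^{3/2})=O_p(n^{1/4}r^{1/2}).$$

Take any $(\Psi,s)$ in the search space, and let $w$ attain the minimum in Lemma 1 for $F=R\Psi$ and $x=X$. Put
$$\theta=\Psi w,\qquad N=\|\Psi\|_{2,1},\qquad z=\|w\|\,\|\theta\|,\qquad \kappa=2\sqrt{c_1r/b}.$$
Since $\|\theta\|_1\le N\|w\|$, two applications of Hölder's inequality give
$$s^{-1}|X'R\theta|\le q\|\theta\|_{4/3}\le q\big(\|\theta\|_1\|\theta\|\big)^{1/2}\le q\sqrt{Nz}.$$
Also $s^{-1}\|R\theta\|^2+\|w\|^2\ge\kappa z$ by (A 2), and $\log\det V(\Psi,s)\ge n\log s$. Expanding the square in Lemma 1 now yields
$$Q(\Psi,s)-Q(0,s)\ge\kappa z-2q\sqrt{Nz}+\tau N\ge(\tau-q^2/\kappa)N.$$
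The quantity $q^2/\kappa=O_p(\sqrt{nr})$ does not depend on $(\Psi,s)$. Hence, with probability tending to one, every minimizer has $\hat\Phi=0$.

On that event $\hat\sigma^2$ is the point of $[a,b]$ nearest to $\|X\|^2/n$, which is $\sigma^2+O_p(n^{-1/2})$ by (4). Consequently
$$\|\hat\Xi-\Xi\|_F\le\sqrt n\,|\hat\sigma^2-\sigma^2|+\operatorname{Tr}\Sigma=O_p(r^2).$$
On the same event $|B_0|=r$ and $\|\hat\varphi_j-\varphi_j\|=\|\varphi_j\|$ for all $j$. This proves the assertion about $E_n$. □

**PROOF OF THEOREM 2.** Let $\Xi_k=V(\Phi^{(k)},\sigma^2)$ and $v=R\Phi^{(0)}e_1$. Then
$$\Xi_1=\Xi_0+(c^2-1)vv'\succeq\Xi_0.$$
Lemma 1 with $w=e_1$ shows that $v'\Xi_0^{-1}v\le1$. Hence
$$\det\Xi_1/\det\Xi_0=1+(c^2-1)v'\Xi_0^{-1}v\le c^2.$$
Together with $\Xi_0^{-1}\succeq\Xi_1^{-1}$, this shows that the two Gaussian densities satisfy $p_0\le c\,p_1$ everywhere. Therefore $\mathbb P_0\le c^T\mathbb P_1$.

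Let $\mathcal C_0,\mathcal C_1$ be the two events in the statement. By triangularity, $\varphi_1^{(1)}=c\varphi_1^{(0)}$. Since $c-1=\varrho(1+c)$, the triangle inequality shows that the events are disjoint. Thus
$$\mathbb P_0(\mathcal C_0)\le c^T\mathbb P_1(\mathcal C_0)\le c^T\{1-\mathbb P_1(\mathcal C_1)\}.$$
The smaller probability $p$ therefore satisfies $p\le c^T(1-p)$, which is the stated bound. □

**PROOF OF THEOREM 3.** Here $\hat\Phi$ denotes the minimizer before thresholding, and $\hat\Omega=\hat\Phi\hat\Phi'$.

One external result is needed (Davidson and Szarek, 2001, Theorem II.13). For $T\ge n$ and $u>0$, all singular values of a $T\times n$ matrix of independent standard normal variables lie within $\sqrt n+u$ of $\sqrt T$, with probability at least $1-2e^{-u^2/2}$.

Condition (3) forces $n/T\to0$, and $\|\Xi\|=O(r^2)$ by (4). Applying the result to the matrix with rows $(\Xi^{-1/2}X_i)'$ gives
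$$\|S-\Xi\|=O_p(r^2\sqrt{n/T})=o_p(\tau/\sqrt r).$$
By (3) and (4), also $\operatorname{Tr}(S-\Xi)=o_p(\tau)$.

*Step 1: the basic inequality.* Let $d_i$ be the singular values of $R\Psi=\sum_jR_j\psi_j'$. The triangle inequality for the trace norm gives $\sum_id_i\le\sqrt{c_2r}\,\|\Psi\|_{2,1}$. The matrix $s^{-1}I-V(\Psi,s)^{-1}$ is nonnegative definite, with trace
$$\sum_i\frac{d_i^2}{s(s+d_i^2)}\le\sum_i\frac{d_i}{2a^{3/2}}\le\frac{\sqrt{c_2r}}{2a^{3/2}}\|\Psi\|_{2,1}.$$
Hence, with probability tending to one, the bound
$$\big|\operatorname{Tr}\{(S-\Xi)V(\Psi,s)^{-1}\}\big|\le\frac{|\operatorname{Tr}(S-\Xi)|}{a}+\frac{\sqrt{c_2r}\,\|S-\Xi\|}{2a^{3/2}}\|\Psi\|_{2,1}\le\frac\tau2\big(1+\|\Psi\|_{2,1}\big)$$
holds throughout the search space. Apply it to both sides of $Q(\hat\Phi,\hat\sigma^2)\le Q(\Phi,\sigma^2)$ and use $\|\Phi\|_{2,1}\le\phi_2r$. The result is
$$\ell\big(\Xi^{1/2}\hat\Xi^{-1}\Xi^{1/2}\big)+\frac\tau2\|\hat\Phi\|_{2,1}\le\tau\Big(1+\frac32\phi_2r\Big).$$
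Put $\Delta=\Xi^{-1/2}(\hat\Xi-\Xi)\Xi^{-1/2}$. Since $r\tau\to0$, this inequality and Lemma 2(i) give
$$\|\Delta\|_F=o_p(1),\qquad\|\hat\Phi\|_{2,1}=O_p(r).\tag{7}$$

*Step 2: the nugget.* Taking the trace of $\hat\Xi-\Xi$ and using (4) and (7),
$$n|\hat\sigma^2-\sigma^2|\le\|\Delta\|_F\|\Xi\|_F+c_2r\|\hat\Phi\|_{2,1}^2+\operatorname{Tr}\Sigma=o_p(\sqrt n)+O_p(r^3)=o_p(n).$$
Thus $\hat\sigma^2\overset p\to\sigma^2$.

*Step 3: the rows.* For a matrix $J$ with $n$ columns, put $U=JR^{-1}\Xi^{1/2}$. Then
$$U\Delta U'=J(\hat\Omega-\Omega)J'+(\hat\sigma^2-\sigma^2)JHJ',\qquad UU'=J(\Omega+\sigma^2H)J'.$$
Since $\|U\Delta U'\|_F\le\|UU'\|\,\|\Delta\|_F$,
$$\|J(\hat\Omega-\Omega)J'\|_F\le\|\Delta\|_F\,\|J(\Omega+\sigma^2H)J'\|+|\hat\sigma^2-\sigma^2|\,\|JHJ'\|_F.\tag{8}$$

First take $J=e_j'$ with $j>r$. Then (8) gives
$$\max_{j>r}\|\hat\varphi_j\|^2\le\frac{\sigma^2\|\Delta\|_F+|\hat\sigma^2-\sigma^2|}{c_1r}=o_p(1).$$
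So all these rows are discarded with probability tending to one.

Next take $J=(\Phi_\star^{-1},\,0)$. Then $J\Omega J'=I_r$, and (A 4) gives $\|JHJ'\|_F\le1/(c_1\omega\sqrt r)$. Let $\hat\Phi_\star$ be the leading $r\times r$ block of $\hat\Phi$, and put $\Gamma=\Phi_\star^{-1}\hat\Phi_\star$. By triangularity $J\hat\Omega J'=\Gamma\Gamma'$, so (8) gives $\|\Gamma\Gamma'-I\|_F=o_p(1)$.

The matrix $\Gamma$ is lower triangular with nonnegative diagonal. It is nonsingular as soon as $\|\Gamma\Gamma'-I\|_F<1$. Lemma 2 therefore yields $\|\Gamma-I\|_F=o_p(1)$. Since $\hat\Phi_\star-\Phi_\star=\Phi_\star(\Gamma-I)$,
$$\max_{j\le r}\frac{\|\hat\varphi_j-\varphi_j\|}{\|\varphi_j\|}\le\|\Gamma-I\|_F=o_p(1).$$

Finally, each $\varphi_{jj}$ with $j\le r$ is a positive eigenvalue of $\Phi_\star$, so $\varphi_{jj}\ge\sqrt\omega$. With probability tending to one, $\hat\varphi_{jj}=\varphi_{jj}\Gamma_{jj}>h$ for all $j\le r$, and none of these rows is discarded. The selected set is then exactly $A_\star$, and $|B_0|=r<Mr$. All three clauses of (2) thus hold with probability tending to one. □

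**PROOF OF THE COROLLARY.** Construct $\Psi_t$ from $X-Z\beta$, where $\beta$ is the true coefficient, and compare the minimizer with $(\Psi_t,a,\beta)$. The derivation of (6) is unchanged, with $X-Z\hat\beta$ in its quadratic term. Hence $n\log(\hat\sigma^2/a)=o_p(n)$. □
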